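# Rigidity of the t-Center Likelihood at High Precision, with Applications to Diffusion Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

The *t*-center of a sample minimizes a sum of total Bregman divergences (TBD). We ask when it is the maximum likelihood estimate in a model with likelihood exp(−λℓ), where ℓ is a fixed continuous loss and the precision λ can be arbitrarily large. For a generator *f* on a Euclidean domain with convex gradient range, we prove that such a model exists if and only if ∇*f* is onto. The model is then unique up to a covariance matrix, and it arises from a Brownian motion stopped on a sphere in space-time. In particular, the TBD itself is such a loss only for quadratic *f*. The main step is a geometric theorem: if a nonempty set equals {*u* < 1} for positive entire solutions of Δ*u* = λ²*u* with arbitrarily large λ, then it is defined by a convex polynomial inequality of degree at most two. We apply the classification to centers of positive definite tensors. We also show that the total Kullback–Leibler divergence between tensors of size at least two, with the data in its second argument, is not a negative log-likelihood at any precision.

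**Index Terms:** Dispersion model; ellipsoid; entire function; maximum likelihood; positive definite tensor; *t*-center; total Bregman divergence.

## I. INTRODUCTION

When a population of vectors or tensors is summarized by a center, it is useful to know the noise for which that center is the maximum likelihood estimate. The noise model supplies simulations, confidence regions and mixture algorithms. The question goes back to Gauss, who derived the normal law from the arithmetic mean; see [1] for its history. Outside location families, the arithmetic mean has many noise models. They are exponential families, and their negative log-likelihoods are Bregman divergences [2]. Averaging λ observations multiplies the divergence by λ, so these models exist at arbitrarily high precision.

Vemuri, Liu, Amari and Nielsen [3] introduced the total Bregman divergence and its closed form center, the *t*-center, and used them in diffusion tensor imaging (DTI). The *t*-center was later interpreted as a maximum a posteriori estimate in a lifted exponential family [4], [5, Sec. 3]. The prior in that interpretation cancels a normalizing factor and therefore changes with the sample size. Can the prior be dispensed with? More precisely, is the *t*-center the maximum likelihood estimate in a dispersion model [6], [7], where the loss is fixed and the precision ranges over an unbounded set?

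In this work we classify these models for Euclidean generators and continuous losses. A model exists exactly when the gradient of the generator is onto, and its loss must be a total Mahalanobis loss in gradient coordinates. Thus the *t*-center, unlike the mean, determines its noise up to a covariance matrix. We assume nothing about small precisions and no infinite divisibility. Any sequence of precisions tending to infinity is enough, whereas a single precision can be realized for every generator.

The classification rests on a new characterization of quadrics through the equation Δ*u* = λ²*u*. Khavinson and Shapiro [8] proved that the Dirichlet problem with entire data on an ellipsoid has an entire harmonic solution. They conjectured the converse, which Render [9] proved for a large class of algebraic boundaries. Our theorem uses only constant boundary data and assumes no algebraicity, but it needs positive solutions and unboundedly many λ. Large parameter asymptotics have been used to characterize balls in overdetermined problems [10], [11], and mean value characterizations of balls for our equation are surveyed in [12]. Here every ellipsoid must survive the argument. We obtain the obstruction by counting the complex points of the surface on real lines.

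Section II describes the losses minimized by the *t*-center. Section III proves the geometric theorem, and Section IV derives the classification. Section V contains the applications, and Section VI concludes.

## II. LOSSES FOR THE t-CENTER

### A. Definitions

**Definition II.1:** A *generator* is a differentiable, strictly convex function $f$ on a nonempty open convex set $X\subset\mathbb R^d$ such that $\nabla f(X)$ is convex. Its TBD [3] is

$$\delta_f(c,x)=\frac{f(c)-f(x)-\langle c-x,\nabla f(x)\rangle}{\sqrt{1+\|\nabla f(x)\|^2}},$$

where the norm is Euclidean.

The map $\nabla f$ is continuous and injective, hence a homeomorphism onto an open set. The downward unit normal to the graph of $f$ is

$$N(x)=\frac{(\nabla f(x),-1)}{\sqrt{1+\|\nabla f(x)\|^2}}\in\mathbb R^{d+1}.$$

The *t*-center $x^*$ of $x_1,\dots,x_m$ minimizes $\sum_i\delta_f(c,x_i)$ over $c$. Its closed form [3, Eq. (10)] says that

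$$N(x^*)\ \text{is a positive multiple of}\ \sum_iN(x_i).\tag{1}$$

Convexity of $\nabla f(X)$ ensures that $x^*$ exists. The same rule defines the *t*-center of a sample with positive weights.

**Definition II.2:** A *loss* is a continuous function $\ell$ on $X\times X$ that is zero on the diagonal and positive elsewhere. It *yields the t-center* if, for every finite sample, $x^*$ is the unique minimizer of $\sum_i\ell(c,x_i)$. Its *precision set* $\Lambda(\ell)$ consists of the $\lambda>0$ for which some positive Borel measure $\nu_\lambda$ on $X$ satisfies

$$\int_Xe^{-\lambda\ell(c,x)}\,\nu_\lambda(dx)=1\qquad\text{for all }c\in X.\tag{2}$$

When $\Lambda(\ell)$ is unbounded, we call the laws $e^{-\lambda\ell(c,\cdot)}\nu_\lambda$ a *dispersion model*.

We do not require $\Lambda(\ell)$ to be an interval, or the $\nu_\lambda$ to have densities.

### B. The Form of the Loss

The next lemma is an instance of Osband's principle [13]; compare [5, Lemma 2] for smooth losses. We include a proof that needs only continuity.

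**Lemma II.3:** A loss yields the *t*-center if and only if there is a continuous $Z:X\to\mathbb R^{d+1}$ with

$$\ell(c,x)=\langle Z(x)-Z(c),N(x)\rangle.\tag{3}$$

*Proof:* If (3) holds, then by (1) the sum $\sum_i\ell(c,x_i)$ is a constant plus a positive multiple of $\ell(c,x^*)$.

Conversely, suppose $\ell$ yields the *t*-center. By continuity, the *t*-center is still a minimizer for samples with positive real weights. The last coordinate of $N$ is negative, so every nontrivial linear relation among its values has the form

$$\sum_ia_iN(x_i)=\sum_jb_jN(y_j),\qquad a_i,b_j>0.$$

Add a point $x$ with weight $s\ge0$ to both weighted samples. They have the same *t*-center $c_s$, which is continuous in $s$ and tends to $x$ as $s\to\infty$. Let $L_1(s)$ and $L_2(s)$ be their minimal total losses.

By minimality, the difference quotient of either $L_k$ over $[s,s']$ lies between $\ell(c_{s'},x)$ and $\ell(c_s,x)$. Hence $L_1'=L_2'$, and

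$$\sum_ia_i\ell(c,x_i)-\sum_jb_j\ell(c,y_j)$$

is constant along the path $c=c_s$. Its value at the arbitrary point $x$ therefore equals its value at $c_0$, so it does not depend on $c$.

Fix $\bar c\in X$. We have shown that $x\mapsto\ell(\bar c,x)-\ell(c,x)$ respects all linear relations among the $N(x)$. It thus equals $\langle Z(c),N(x)\rangle$ for some $Z(c)$, and $Z$ is continuous because $N(X)$ spans $\mathbb R^{d+1}$. Setting $c=x$ identifies $\ell(\bar c,x)$ and gives (3). ∎

The TBD is the case $Z(x)=(x,f(x))$. In general, (2) says that $Z(X)$ lies in a level set of the Laplace transform of a measure on the sphere of radius $\lambda$.

## III. RIGIDITY OF COMMON LEVEL SETS

Call a nonempty set $\Omega\subset\mathbb R^D$ *λ-admissible* if there is a finite, nonzero positive measure $\mu_\lambda$ on $\{\|\xi\|=\lambda\}$ such that

$$\Omega=\{u_\lambda<1\},\qquad u_\lambda(z)=\int e^{\langle z,\xi\rangle}\mu_\lambda(d\xi).\tag{4}$$

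Such a set is open and convex. Admissibility is preserved by rigid motions, since a translation only multiplies $\mu_\lambda$ by an exponential. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^D$, so that $u_\lambda$ is entire of exponential type.

**Theorem III.1:** For a nonempty $\Omega\subset\mathbb R^D$, the following are equivalent.

1. $\Omega$ is λ-admissible for an unbounded set of $\lambda$.
2. $\Omega$ is λ-admissible for every $\lambda>0$.
3. $\Omega=\{\psi<0\}$ for a nonconstant convex polynomial $\psi$ of degree at most two.

The sets in 3) are the solid ellipsoids and elliptic paraboloids, cylinders over these, slabs and half-spaces. Clearly 2) implies 1). Subsection A proves that 3) implies 2), and Subsections B–F prove that 1) implies 3).

### A. Construction for Quadrics

This direction is Wald's identity. For a ball, it reduces to the classical description of the von Mises–Fisher law as a Brownian exit law (see [14]).

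Put the origin on $\{\psi=0\}$ and write $\psi(z)=\langle a,z\rangle+\frac12z'Mz$. Let $B_t$ be a standard Brownian motion, and set

$$\xi_t=at+M^{1/2}B_t,\qquad T=\inf\{t:\|\xi_t\|=\lambda\}.\tag{5}$$

Then $0<T<\infty$ almost surely. Let $\mu_\lambda$ be the law of $\xi_T$.

The process $\exp(\langle z,\xi_t\rangle-t\psi(z))$ is a positive martingale. If $\psi(z)\ge0$, it is bounded up to time $T$, and optional stopping gives $u_\lambda(z)\ge1$, with equality when $\psi(z)=0$. If $\psi(z)<0$, its expectation at $T$ is at most one, which gives $u_\lambda(z)<1$. Thus (4) holds.

### B. The Complex Surface

Assume 1), with $\lambda$ ranging over an unbounded set $\Lambda$. If $\Omega$ contains a line with direction $v$, then each $u_\lambda$ is bounded on that line, so each $\mu_\lambda$ is carried by $v^\perp$. Then $\Omega$ is a cylinder over a subset of $v^\perp$ that satisfies 1). In dimension one, $\Omega$ is a bounded interval or a half-line, and 3) holds. We may therefore assume that $D\ge2$ and that $\Omega$ contains no line.

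Now no $\mu_\lambda$ is carried by a linear hyperplane, so $\nabla^2u_\lambda$ is positive definite. The boundary $\Sigma=\partial\Omega=\{u_\lambda=1\}$ is a connected real analytic hypersurface, with $\nabla u_\lambda\ne0$ on it and with positive principal curvatures.

Let $C$ be the recession cone of $\overline\Omega$. By strict convexity, the set of outer unit normals of $\Sigma$ is

$$U=\{\omega:\|\omega\|=1,\ \langle\omega,v\rangle<0\text{ for all }v\in C\setminus\{0\}\}.\tag{6}$$

Fix $\lambda_0\in\Lambda$, and write $\mu=\mu_{\lambda_0}$, $u=u_{\lambda_0}$ and $F=1-u$. Positivity of $\mu$ gives $|u(z)|\le u(\operatorname{Re}z)$. Hence

$$F(z)\neq0\qquad\text{whenever }\operatorname{Re}z\in\Omega.\tag{7}$$

The connected set $\Sigma$ consists of regular points of $\{F=0\}\subset\mathbb C^D$. It thus lies in one irreducible component $\Gamma$, which has multiplicity one. Near a point of $\Sigma$, the surface $\Gamma$ is a holomorphic graph whose points over real arguments form $\Sigma$. An entire function vanishing on $\Sigma$ therefore vanishes on an open part of $\Gamma$, and so on all of $\Gamma$. In particular,

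$$u_\lambda=1\ \text{on }\Gamma\qquad\text{for every }\lambda\in\Lambda.\tag{8}$$

We use the theorem of Lelong and Stoll [15, Ch. 3]: an effective divisor in $\mathbb C^D$ whose counting function has order at most $\rho$ is the divisor of an entire function of order at most $\rho$. The counting function of $\Gamma$ is bounded by that of $F$. Hence

$$F=\Phi R,$$

where $\Phi$ and $R$ are entire, $\Phi$ has divisor $\Gamma$, and $\Phi$ has order at most one.

### C. Normal Lines

The next lemma is the only place where large precisions are used. Its proof is a limit theorem of the same kind as Wilks's.

**Lemma III.2:** Let $c\in\Sigma$ have outer unit normal $\omega$. If $\operatorname{Re}t\ge0$ and $c+t\omega\in\Gamma$, then $t=0$.

*Proof:* Choose coordinates with $c=0$ and $\omega=e_D$. Each $\mu_\lambda$ is then a probability measure. Near the origin, $\Sigma$ consists of the points $(y,-g(y))$, where $g\ge0$ and $g(y)=\frac12y'Hy+o(\|y\|^2)$ with $H$ positive definite.

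Let $\xi$ have law $\mu_\lambda$, and put

$$V=\lambda^{-1/2}(\xi_1,\dots,\xi_{D-1}),\qquad W=\lambda-\xi_D\in[0,2\lambda].$$

For fixed $y\in\mathbb R^{D-1}$ and large $\lambda$, the equation $u_\lambda=1$ on $\Sigma$ gives

$$E\exp\big(\langle y,V\rangle+Wg(y/\sqrt\lambda)\big)=\exp\big(\lambda g(y/\sqrt\lambda)\big).\tag{9}$$

Let $\lambda\to\infty$ in $\Lambda$. The right side tends to $\exp(\frac12y'Hy)$. Since $Wg\ge0$, every exponential moment of $V$ stays bounded. In particular, $\xi_D^2/\lambda^2=1-\|V\|^2/\lambda\to1$ in probability.

For small $\varepsilon>0$ we have $-\varepsilon e_D\in\Omega$, so $Ee^{-\varepsilon\xi_D}<1$. The event $\xi_D\le-\lambda/2$ thus has probability at most $e^{-\varepsilon\lambda/2}$. It follows that $\xi_D/\lambda\to1$ in probability.

The factor $\exp(Wg(y/\sqrt\lambda))$ in (9) is therefore bounded and tends to one in probability, while $e^{\langle y,V\rangle}$ is bounded in $L^2$. Hence $Ee^{\langle y,V\rangle}\to\exp(\frac12y'Hy)$, and $V$ converges in law to $V_\infty\sim\mathcal N(0,H)$. Since $\xi$ lies on a sphere, $W(1+\xi_D/\lambda)=\|V\|^2$. Thus $W$ converges in law to $\frac12\|V_\infty\|^2$.

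For $\operatorname{Re}t\ge0$ we conclude that

$$\big|Ee^{-tW}\big|\longrightarrow\prod_j|1+th_j|^{-1/2},$$

where the $h_j>0$ are the eigenvalues of $H$. If $t\ne0$, this limit lies strictly between zero and one.

If $te_D\in\Gamma$, however, (8) gives $Ee^{-tW}=e^{-t\lambda}$. The modulus of this number either equals one or tends to zero. Hence $t=0$. ∎

### D. Parallel Lines

For $\operatorname{Re}z\in\Omega$ and a real unit vector $\omega$, let $n_\omega(z)$ be the number of zeros of $t\mapsto\Phi(z+t\omega)$ in $\operatorname{Re}t>0$, counted with multiplicity. By Hurwitz's theorem, it is lower semicontinuous in $(z,\omega)$.

Lemma III.2 controls only one line in each direction. As that line is translated, further zeros could enter from infinity. Positivity of $\mu$ rules this out.

**Lemma III.3:** For all $\omega\in U$ and all real $p\in\Omega$, we have $n_\omega(p)=1$.

*Proof:* Let $c\in\Sigma$ have normal $\omega$, and put $\kappa=\max_{\xi\in\operatorname{supp}\mu}\langle\omega,\xi\rangle$. Since $u$ increases in the direction $\omega$ at $c$, we have $\kappa>0$. For each real $p$, positivity gives

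$$\lim_{r\to+\infty}r^{-1}\log u(p+r\omega)=\kappa.\tag{10}$$

For $p\in\Omega$, the convex function $r\mapsto u(p+r\omega)$ therefore crosses the value one at some $r>0$, with positive derivative. This crossing is a simple zero of $\Phi(p+r\omega)$, so $n_\omega(p)\ge1$.

For $p=c-\varepsilon\omega$ with small $\varepsilon>0$, (7) and Lemma III.2 give $n_\omega(p)=1$. The set $\{p\in\Omega:n_\omega(p)=1\}$ is thus nonempty, and it is closed in $\Omega$ by semicontinuity. It remains to show that it is open.

Suppose $n_\omega(p)=1$. Choose $\tau>0$ and a closed ball $\mathcal B\subset\mathbb C^D$ centered at $p$, small enough that for $z\in\mathcal B$:

- the real parts of $z$ and $z+\tau\omega$ lie in $\Omega$;
- the simple zero at $p$ continues to a holomorphic zero $t_1(z)$ with positive real part.

The Green function of the right half-plane with pole $\tau$ is $\gamma(t)=\log|(t+\tau)/(t-\tau)|$. For $G\in\{F,\Phi,R\}$ define

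$$b_G(z)=\sum_{\operatorname{Re}t>0,\ G(z+t\omega)=0}\gamma(t),$$

with multiplicities. Each term is positive, and $b_F=b_\Phi+b_R$.

*Step 1: a pluriharmonic majorant for $b_F$.* We use Nevanlinna's factorization [16, Chs. 5–6]. If $\phi$ is entire, bounded on the right half-plane and nonzero at $\tau$, then its zeros $t_j$ in that half-plane satisfy

$$\sum_j\gamma(t_j)=\frac1\pi\int_{\mathbb R}\frac{\tau\log|\phi(iy)|}{\tau^2+y^2}\,dy-\log|\phi(\tau)|-a\tau,$$

where $a=-\limsup_{r\to+\infty}r^{-1}\log|\phi(r)|\ge0$.

Apply this to $\phi(t)=e^{-\kappa t}F(z+t\omega)$, which is bounded by two on the half-plane. We obtain $b_F(z)=h(z)-\tau a(z)$, where

$$h(z)=\frac1\pi\int_{\mathbb R}\frac{\tau\log|F(z+iy\omega)|}{\tau^2+y^2}\,dy-\log|F(z+\tau\omega)|+\kappa\tau.$$

Since $1-u(\operatorname{Re}z)\le|F(z+iy\omega)|\le2$, the function $h$ is pluriharmonic near $\mathcal B$. By (10), $a(p)=0$. Writing avg for the volume average over $\mathcal B$, we get

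$$\operatorname{avg}b_F\le\operatorname{avg}h=h(p)=b_F(p).\tag{11}$$

*Step 2: the opposite inequality for $b_R$.* For $\varepsilon>0$, the set $\{\gamma>\varepsilon\}$ is a disk whose Green function with pole $\tau$ is $\gamma-\varepsilon$. Let $m_\varepsilon$ be its harmonic measure at $\tau$. Jensen's formula gives

$$\sum_{\operatorname{Re}t>0,\ R(z+t\omega)=0}(\gamma(t)-\varepsilon)_+=\int\log|R(z+t\omega)|\,m_\varepsilon(dt)-\log|R(z+\tau\omega)|.$$

The right side is plurisubharmonic in $z$, because $R(z+\tau\omega)\ne0$ by (7). Monotone convergence as $\varepsilon\downarrow0$ yields

$$b_R(p)\le\operatorname{avg}b_R.\tag{12}$$

*Step 3: comparison.* Subtracting (12) from (11) gives

$$\operatorname{avg}b_\Phi\le b_\Phi(p)=\gamma(t_1(p))=\operatorname{avg}\gamma(t_1),$$

where the last equality holds because $\gamma\circ t_1$ is pluriharmonic. But $b_\Phi\ge\gamma\circ t_1$, with strict inequality wherever $n_\omega\ge2$. The set where $n_\omega\ge2$ is open, so it misses the interior of $\mathcal B$. This proves openness, and $\Omega$ is connected. ∎

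### E. The Bounded Case

Suppose $\Omega$ is bounded, so that $U$ is the whole sphere. Put the origin in $\Omega$ and normalize $\Phi(0)=1$.

For real $y\ne0$, Lemma III.3 and (7) show that $t\mapsto\Phi(ty)$ has exactly two zeros, given by the real intersections with $\Sigma$. Call their reciprocals $s_1(y)>0>s_2(y)$. Hadamard's factorization gives

$$\Phi(ty)=e^{\alpha(y)t}\,(1-s_1(y)t)(1-s_2(y)t).$$

Comparison with the Taylor series of $\log\Phi$ at the origin shows that $p_k=s_1^k+s_2^k$ is a polynomial in $y$ for every $k\ge2$.

Put $\sigma_1=s_1+s_2$ and $\sigma_2=s_1s_2$. They solve the linear system

$$p_4=\sigma_1p_3-\sigma_2p_2,\qquad p_5=\sigma_1p_4-\sigma_2p_3,$$

whose determinant is $p_2p_4-p_3^2=\sigma_2^2(s_1-s_2)^2>0$. They are therefore rational functions of $y$.

A rational function whose square is a polynomial is itself a polynomial. The identities $2\sigma_2^2=p_2^2-p_4$ and $\sigma_1^2=p_2+2\sigma_2$ thus show that both are polynomials. By homogeneity, $\sigma_1$ is linear and $\sigma_2$ is a negative definite quadratic form.

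Finally, $y\in\Omega$ exactly when $s_1(y)<1$. This is equivalent to $1-\sigma_1(y)+\sigma_2(y)>0$, so $\Omega$ is a solid ellipsoid.

### F. The Unbounded Case

Suppose $C\ne\{0\}$. Since $C$ contains no line, the convex hull of its unit vectors misses the origin. The point of this hull nearest the origin has positive inner product with every nonzero vector of $C$. Rotate its direction to $e_D$. Then $e_D\in C$, and $-e_D\in U$ by (6).

Write points as $(y,s)\in\mathbb R^{D-1}\times\mathbb R$. The set $\Omega$ is the strict epigraph of an analytic, strictly convex function $g$ on an open convex set $Y$. We may assume $0\in Y$. Lemma III.3 and (7) give the following fact.

(∗) If $v\in C$ and $-v\in U$, then every complex line with direction $v$ through a point of $\Omega$ meets $\Gamma$ exactly once, with multiplicity one.

Apply (∗) to $e_D$. For $y\in Y$, Hadamard's factorization gives

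$$L:=\frac{\partial_s\Phi(y,s)}{\Phi(y,s)}=\alpha(y)+\frac1{s-g(y)},\qquad\text{so}\qquad g(y)=s+\frac{2\,\partial_sL}{\partial_s^2L}.$$

Fix a real $s>g(0)$ in the last formula. It shows that, for each real $\eta\ne0$, the function $g_\eta(t)=g(t\eta)$ extends meromorphically to $\mathbb C$. By the identity theorem, $(t\eta,g_\eta(t))\in\Gamma$ away from the poles.

For real $t$ these points are real, so they lie on $\Sigma$ and $t\eta\in\overline Y$. The poles are discrete and $\eta$ is arbitrary, so $Y=\mathbb R^{D-1}$. For complex $t$, (7) now gives

$$\operatorname{Re}g_\eta(t)\le g\big((\operatorname{Re}t)\eta\big).$$

This excludes poles. Every $g_\eta$ is therefore entire.

We claim that $C$ is a single ray. Otherwise, since $C$ is convex and $U$ is open, there is a unit vector $v=(\eta,a)\in C$ with $\eta\ne0$ and $-v\in U$. Apply (∗) to the lines through $(0,s)$ for $s>g(0)$. The entire function $g_\eta(t)-at$ takes each such value $s$ at most once. By Picard's theorem it is a polynomial, necessarily of degree at most one. This contradicts strict convexity.

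Thus $U$ is the open lower hemisphere. By semicontinuity, $n_\omega\le1$ on $\Omega$ for horizontal $\omega$ as well. Using both $\omega$ and $-\omega$, together with (7), we see that $g_\eta$ takes each value $s>g(0)$ at most twice. It is therefore a polynomial of degree at most two.

This holds for every $\eta$, so all Taylor terms of $g$ of degree at least three vanish. Hence $\Omega$ is a solid paraboloid, and Theorem III.1 is proved. ∎

## IV. DISPERSION MODELS FOR THE t-CENTER

### A. Classification

For a symmetric positive definite $d\times d$ matrix $A$, define the total Mahalanobis loss in gradient coordinates by

$$\ell_A(c,x)=\frac{(\nabla f(c)-\nabla f(x))'A\,(\nabla f(c)-\nabla f(x))}{2\sqrt{1+\|\nabla f(x)\|^2}}.\tag{13}$$

**Theorem IV.1:** Let $f$ be a generator and $\ell$ a loss. The following are equivalent.

1. $\ell$ yields the *t*-center and $\Lambda(\ell)$ is unbounded.
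2. $\nabla f(X)=\mathbb R^d$ and $\ell=\ell_A$ for some positive definite $A$.

In this case $\Lambda(\ell)=(0,\infty)$, and each $\nu_\lambda$ is unique. An observation $x$ with center $c$ and precision $\lambda$ is generated by

$$S_t=t\,\nabla f(c)+A^{-1/2}B_t,\quad T=\inf\{t:\|S_t\|^2+t^2=\lambda^2\},\quad\nabla f(x)=S_T/T.\tag{14}$$

*Proof:* Assume 1), take $Z$ from Lemma II.3, and put $D=d+1$. For $\lambda\in\Lambda(\ell)$, let $\mu_\lambda$ be the image of $e^{-\lambda\langle Z(x),N(x)\rangle}\nu_\lambda(dx)$ under $x\mapsto\lambda N(x)$. Equation (2) becomes $u_\lambda(Z(c))=1$. In particular, $\mu_\lambda$ is finite and nonzero.

Since $\xi_D<0$ almost everywhere, $u_\lambda$ decreases from $\infty$ to $0$ along each vertical line, with negative derivative. Thus $\{u_\lambda<1\}$ is the strict epigraph of a real analytic convex function $g$ on $\mathbb R^d$, and

$$Z(c)=(\zeta(c),g(\zeta(c))),$$

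where $\zeta$ denotes the first $d$ coordinates of $Z$.

The loss is positive off the diagonal, so $Z$ and $\zeta$ are injective. By invariance of domain, $\zeta(X)$ is open. The values of $g$ on this open set are prescribed by $Z$, so $g$ does not depend on $\lambda$.

Theorem III.1 now shows that the strict epigraph of $g$ is $\{\psi<0\}$ for a convex $\psi$ of degree at most two. Since $\psi$ is negative on an upward vertical ray, $\partial_D^2\psi=0$. Its Hessian is positive semidefinite, so $\psi(y,s)=\psi_0(y)-as$, necessarily with $a>0$. Hence $g$ has degree at most two.

By (3), the function $g(y)-\langle y,\nabla f(x)\rangle$ has a strict local minimum at $y=\zeta(x)$. The Hessian of $g$ is therefore positive definite, say $A^{-1}$, and $\nabla g(\zeta(x))=\nabla f(x)$. Substitution in (3) gives $\ell=\ell_A$.

Differentiating $u_\lambda(y,g(y))=1$ expresses $\nabla g(y)$ as an average of the points

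$$(\xi_1,\dots,\xi_d)/|\xi_D|\in\nabla f(X),$$

with weights proportional to $|\xi_D|e^{\langle(y,g(y)),\xi\rangle}\mu_\lambda(d\xi)$. The set $\nabla f(X)$ is open and convex, so it contains this average. Since $\nabla g$ is onto, $\nabla f(X)=\mathbb R^d$. This proves 2).

Conversely, assume 2). Then (3) holds with $\zeta=A\nabla f$, $g(y)=\frac12y'A^{-1}y$ and $Z=(\zeta,g\circ\zeta)$, so $\ell_A$ yields the *t*-center. Apply (5) to $\psi(y,s)=g(y)-s$, for which $\xi_t=(A^{-1/2}B_t,-t)$. The exit law is carried by the open lower hemisphere of radius $\lambda$, which is $\lambda N(X)$. Pulling it back gives $\nu_\lambda$ for every $\lambda>0$.

By the Cameron–Martin formula, weighting this law by $e^{\langle Z(c),\xi_T\rangle}$ adds the drift $A^{-1}\zeta(c)=\nabla f(c)$. This gives (14).

For uniqueness, note that any admissible $u_\lambda$ satisfies $\Delta u_\lambda=\lambda^2u_\lambda$, is bounded by one on the epigraph, and equals one on its boundary. Optional stopping gives $u_\lambda(z)=Ee^{-\lambda^2T_z/2}$ there, where $T_z$ is the exit time of a standard Brownian motion started at $z$. This determines $\mu_\lambda$, and hence $\nu_\lambda$. ∎

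**Corollary IV.2:** For a generator $f$, the set $\Lambda(\delta_f)$ is unbounded if and only if $X=\mathbb R^d$ and $f$ is quadratic.

*Proof:* For $\delta_f$ we may take $\zeta(c)=c$ above. Then the quadratic $g$ extends $f$, and $\nabla f(X)=\mathbb R^d$ forces $X=\mathbb R^d$. Conversely, a quadratic with Hessian $A^{-1}$ has $\delta_f=\ell_A$. ∎

### B. A Single Precision

Unboundedness of $\Lambda(\ell)$ cannot be weakened to nonemptiness. Given any generator and any $\lambda>0$, choose a finite positive measure on $\lambda N(X)$ that charges every nonempty relatively open subset. Define $\Omega$ by (4).

The recession cone of $\overline\Omega$ is the polar cone of $N(X)$, so by (6) the outer normals of $\partial\Omega$ are exactly $N(X)$. Let $Z(x)$ be the boundary point with normal $N(x)$. The loss (3) then yields the *t*-center and admits the precision $\lambda$.

Thus there is a model at one precision for every such measure. By Theorem IV.1, only the Brownian models (14) have losses that admit arbitrarily large precisions.

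## V. APPLICATIONS

### A. Scalar and Tensor Centers

Table I applies Theorem IV.1 and Corollary IV.2 to several generators. Symmetric matrices carry the Frobenius inner product, and $P$ denotes a symmetric positive definite (SPD) tensor. The centers in the last two rows are used in [17].

**TABLE I.** Dispersion Models for Several *t*-Centers

| Generator | Range of $\nabla f$ | Some dispersion model has the *t*-center as its maximum likelihood estimate | $\delta_f$ is the loss of a dispersion model |
|---|---|---|---|
| Positive definite quadratic on $\mathbb R^d$ | $\mathbb R^d$ | yes | yes |
| $x\log x$ | $\mathbb R$ | yes | no |
| $-\log x$ | $(-\infty,0)$ | no | no |
| $e^x$ | $(0,\infty)$ | no | no |
| $\operatorname{tr}(P\log P-P)$ | all symmetric matrices | yes | no |
| $-\log\det P$ | negative definite matrices | no | no |

For DTI, the fifth row gives a weighted version of the log-Euclidean mean [18]:

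$$P^*=\exp\left(\frac{\sum_iw_i\log Q_i}{\sum_iw_i}\right),\qquad w_i=\big(1+\|\log Q_i\|_F^2\big)^{-1/2}.$$

It is the exact maximum likelihood estimate for the tensors $Q=\exp(S_T/T)$ generated by (14). Each observation contributes a term of norm at most one to each sum. With $A$ equal to the identity, the model is equivariant under rotations of the tensors.

### B. The Total Kullback–Leibler Divergence

The divergence tKL of [3] measures the gradient in a norm that depends on the second argument, so Definition II.1 does not cover it. We treat this loss directly.

For $n\times n$ SPD tensors, put $K(P,Q)=\operatorname{tr}(Q^{-1}P)-\log\det(Q^{-1}P)-n$, and let $q$ be the density of $\mathcal N(0,Q)$. Then

$$tKL(P,Q)=\frac{K(P,Q)}{2\sqrt{1+\int(1+\log q)^2q}}.$$

Under $q$, the variable $-\log q$ has mean $\frac12\log\det(2\pi eQ)$ and variance $n/2$. Hence $\lambda\,tKL(P,Q)=\alpha(Q)K(P,Q)$, where $0<\alpha\le\lambda/2$ and $\alpha(Q)\to0$ as $\det Q\to\infty$. The following argument adapts the moment obstruction to Wishart laws with small shape parameter.

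**Theorem V.1:** If $n\ge2$, then $\Lambda(tKL)$ is empty.

*Proof:* Suppose (2) holds for some $\lambda$. Let $\pi_r$ be the law of $Q$ when the center is $rI$, with expectation $E_r$. Put $W=r\alpha Q^{-1}$ and $V=W-\alpha I$. For small symmetric $S$, normalization at the center $r(I+S)$ reads

$$E_r\exp\big(-\operatorname{tr}(WS)+\alpha\log\det(I+S)\big)=1.$$

Taking $S=-\varepsilon I$ shows that $\operatorname{tr}W$ has an exponential moment. We may therefore differentiate twice, which gives

$$E_rV=0,\qquad E_r(\operatorname{tr}VS)^2=(E_r\alpha)\operatorname{tr}S^2.$$

In particular, $E_r[V_{11}V_{22}-V_{12}^2]=-\frac12E_r\alpha$ and $E_r[W_{11}+W_{22}]=2E_r\alpha$. Since $W$ is positive definite, $V_{11}V_{22}-V_{12}^2\ge-\alpha(W_{11}+W_{22})$. Therefore

$$E_r\big[(\alpha-\tfrac14)(W_{11}+W_{22})\big]\ge0.$$

Put $\beta=\alpha\operatorname{tr}Q^{-1}$ and $\sigma=\alpha\big((Q^{-1})_{11}+(Q^{-1})_{22}\big)$. Since $d\pi_r=r^{n\alpha}e^{-(r-1)\beta}d\pi_1$, we have

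$$E_1\big[(\alpha-\tfrac14)\,\sigma\,r^{n\alpha}e^{-(r-1)\beta}\big]\ge0\qquad\text{for all }r\ge1.\tag{15}$$

On $\{\alpha\ge\frac14\}$ the determinant of $Q$ is bounded above, so $\beta\ge2\beta_0$ there for some $\beta_0>0$. This set contributes $O(r^{n\lambda/2}e^{-2\beta_0r})$ to (15).

The event $\{\beta<\beta_0\}$ has positive $\pi_1$-probability, since otherwise the total mass of $\pi_r$ would tend to zero. On it $\alpha<\frac14$, so its contribution is at most $-ke^{-\beta_0r}$ for some $k>0$. The remaining contribution is nonpositive. Thus (15) fails for large $r$. ∎

### C. A Characterization of Ellipsoids

The positive solutions of $\Delta u=\lambda^2u$ on all of $\mathbb R^D$ are exactly the Laplace transforms in (4) [19]. Theorem III.1 therefore classifies the nonempty sublevel sets shared by such solutions for unboundedly many $\lambda$. For bounded sets, boundary values suffice.

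**Corollary V.2:** Let $G\subset\mathbb R^D$ be nonempty, open and bounded. Suppose that, for an unbounded set of $\lambda>0$, some positive solution of $\Delta u=\lambda^2u$ on $\mathbb R^D$ equals one on $\partial G$. Then $G$ is a solid ellipsoid. Conversely, every ellipsoid has such a solution for every $\lambda>0$.

*Proof:* Since $\Delta u>0$, the maximum principle gives $G\subset\{u<1\}$. The latter set is convex and misses $\partial G$, so it equals $G$. Apply Theorem III.1. ∎

## VI. CONCLUSION

For Euclidean generators with convex gradient range, we determined all dispersion models with continuous loss whose maximum likelihood estimate is the *t*-center. They exist exactly when the gradient is onto. Each one observes the empirical drift of a Brownian motion stopped on a sphere in space-time. The proof combines a limit theorem along normal lines with a mean value argument for complex zeros, and it also characterizes quadrics among level sets of positive solutions of $\Delta u=\lambda^2u$.

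Two questions remain open. A set that is not a quadric has a bounded set of admissible precisions, but we do not know whether that set is finite. Also, Theorem V.1 excludes the loss tKL itself, and does not decide whether some other loss with the same center generates a dispersion model.

## REFERENCES

1. Duerinckx M, Ley C, Swan Y. Maximum likelihood characterization of distributions. Bernoulli. 2014; vol. 20:775–802.
2. Banerjee A, Merugu S, Dhillon IS, Ghosh J. Clustering with Bregman divergences. J. Mach. Learn. Res. 2005; vol. 6:1705–1749.
3. Vemuri BC, Liu M, Amari S, Nielsen F. Total Bregman divergence and its applications to DTI analysis. IEEE Trans. Med. Imag. 2011; vol. 30:475–483.
4. Liu M, Vemuri BC, Amari S, Nielsen F. Shape retrieval using hierarchical total Bregman soft clustering. IEEE Trans. Pattern Anal. Mach. Intell. 2012; vol. 34:2407–2419.
5. Nock R, Nielsen F, Amari S. On conformal divergences and their population minimizers. IEEE Trans. Inf. Theory. 2016; vol. 62:527–538. arXiv:1311.5125.
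6. Jørgensen B. The Theory of Dispersion Models. London: Chapman & Hall; 1997.
7. Labouriau R. Construction and extension of dispersion models. arXiv:2008.05448.
8. Khavinson D, Shapiro HS. Dirichlet's problem when the data is an entire function. Bull. London Math. Soc. 1992; vol. 24:456–468.
9. Render H. Real Bargmann spaces, Fischer decompositions, and sets of uniqueness for polyharmonic functions. Duke Math. J. 2008; vol. 142:313–352.
10. Berenstein CA, Yang PC. An inverse Neumann problem. J. Reine Angew. Math. 1987; vol. 382:1–21.
11. Magnanini R, Sakaguchi S. Matzoh ball soup: Heat conductors with a stationary isothermic surface. Ann. of Math. 2002; vol. 156:931–946.
12. Kuznetsov N. Mean value properties of solutions to the modified Helmholtz equation and related topics (a survey). arXiv:2208.12840.
13. Fissler T, Ziegel JF. Higher order elicitability and Osband's principle. Ann. Statist. 2016; vol. 44:1680–1707.
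14. Kendall DG. Pole-seeking Brownian motion and bird navigation. J. Roy. Statist. Soc. B. 1974; vol. 36:365–417.
15. Lelong P, Gruman L. Entire Functions of Several Complex Variables. Berlin: Springer; 1986.
16. Rosenblum M, Rovnyak J. Topics in Hardy Classes and Univalent Functions. Basel: Birkhäuser; 1994.
17. Hua X, Ono Y, Peng L, Cheng Y, Wang H. Target detection within nonhomogeneous clutter via total Bregman divergence-based matrix information geometry detectors. arXiv:2012.13861.
18. Arsigny V, Fillard P, Pennec X, Ayache N. Log-Euclidean metrics for fast and simple calculus on diffusion tensors. Magn. Reson. Med. 2006; vol. 56:411–421.
19. Caffarelli LA, Littman W. Representation formulas for solutions to Δu − u = 0 in ℝⁿ. In: Studies in Partial Differential Equations, MAA Stud. Math. vol. 23; 1982. p. 249–263.
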